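# Degrees of dense K-MSTs and the efficiency of graph-based tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge-count two-sample tests are commonly run on the $K$-MST, the union of $K$ successive minimum spanning trees, and in simulations they gain power when $K$ is large. One component of the generalized edge-count statistic is a sum of node degrees. We ask what these degrees measure, and show that they measure curvature. Take $N$ observations from a sufficiently regular density $f$ on $\mathbb R^d$, with $d\ge3$ and $N^{4/(d+4)}\ll K\ll N$. Up to a smaller error in mean square, the degree of an observation at $x$ is $2K+c_dK(K/N)^{1/d}H(x)$, where $H$ is the mean curvature of the contours of $f$ in the metric $f^{2/d}|dx|^2$. The test therefore has power against scale changes of size $N^{-1/2}$. For spherical Gaussian data, its degree component has Pitman efficiency 0.90 when $d=5$ and 0.98 when $d=10$. An averaged form of the expansion holds for $d\ge2$ and $N^{2/(d+2)}\ll K\ll N$, and it gives the $\chi^2_2$ null limit throughout that range.

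## 1. Introduction

Let $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ be independent random samples from two densities on $\mathbb R^d$, $d\ge2$, and suppose that we wish to test whether the densities are equal. Graph-based tests, which go back to Friedman and Rafsky (1979), join nearby observations of the pooled sample and count the edges within each sample. Zhu and Chen (2024) found that such tests can be much more powerful on the union of many spanning trees than on the union of a few. We first recall the tests and what is known about them on such graphs.

### 1.1 A review of edge-count tests

Put $X_{m+j}=Y_j$ and $N=m+n$. Let $T_1$ be the Euclidean minimum spanning tree (MST) of the pooled sample, and let $T_j$ be the shortest spanning tree that uses no edge of $T_1,\dots,T_{j-1}$. The $K$-MST is $G=T_1\cup\dots\cup T_K$. Write $|G_i|$ for the degree of node $i$, and set
$$\tilde d_i=|G_i|-2|G|/N,\qquad V_G=\sum_i\tilde d_i^{\,2}.$$

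Let $R_1$ and $R_2$ count the edges inside the first and the second sample. Standardizing
$$R_1+R_2,\qquad R_w=\frac{(n-1)R_1+(m-1)R_2}{N-2},\qquad R_1-R_2$$
under random permutation of the sample labels gives $Z_o$, $Z_w$ and $Z_{\rm diff}$. The original edge-count test (OET) rejects for large $Z_o$. The generalized edge-count test (GET) of Chen and Friedman (2017) rejects for large $S=Z_w^2+Z_{\rm diff}^2$. This decomposition, in which $Z_w$ and $Z_{\rm diff}$ are uncorrelated, is due to Chu and Chen (2019).

Since $R_1-R_2=\sum_{i\le m}|G_i|-|G|$, the statistic $Z_{\rm diff}$ scores each observation by its degree. This suggests our question: *what property of an observation does its degree in a dense $K$-MST measure?*

### 1.2 Limitations of existing theorems on dense graphs

Zhu and Chen (2024) gave general conditions for $S$ to have a $\chi_2^2$ limit. Their Remark 3 treats the $K$-MST with $K\asymp N^\beta$ for $\beta<1/2$, and names the unknown degree distribution as the obstacle to larger $K$. Athreya et al. (2026) characterized asymptotic normality of the original statistic under independent labels. They verified it for $K$-nearest neighbor graphs ($K$-NNGs) with $K=o(N)$. Neither paper determines the size of $V_G$ for the $K$-MST.

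Regarding power, Bhattacharya (2019) proved that OET has zero Pitman efficiency on the MST and on the $K$-NNG with fixed $K$. He also showed that the $K$-NNG can have nonzero efficiency when $K$ grows quickly. His formula uses the limit of the rescaled degree $N|G_i|/|G|$, which in our setting is the constant 2. Kanekar (2025) found detection thresholds for the directed $K$-NNG with $K=o(N^{1/4})$, all slower than $N^{-1/2}$. Nearest neighbor calculations rest on an explicit local rule for the edges. The $K$-MST has no such rule, since each tree is a global optimum constrained by all its predecessors.

### 1.3 Our contribution

We find the first nonconstant term in the degrees of the $K$-MST, and derive from it the null distribution and the local power of the tests.

The proof compares $G$ with a graph that joins each observation to roughly its $K$ nearest observations of higher density. This is a variant of the quick shift graph used in clustering (Vedaldi and Soatto, 2008). A counting inequality shows that the two graphs agree closely enough to share their curvature term.

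Section 2 states the results and Section 3 discusses them. Sections 4 and 5 contain the proofs.

## 2. Asymptotic behavior under dense K-MSTs

The dimension is fixed, $a_N\prec b_N$ means $a_N/b_N\to0$, and $O(\cdot)$ denotes an upper bound. Throughout, $p=m/N\to p_0\in(0,1)$, $q=1-p$, and
$$\varepsilon=(K/N)^{1/d}.$$
For a function $\phi$ on $\mathbb R^d$, we write $\mathsf E\phi=\int\phi f$.

Let $f$ be a positive $C^3$ density. On $\Omega=\{\nabla f\ne0\}$ put $\nu=\nabla f/|\nabla f|$, $\gamma=|\nabla\log f|$, $\kappa=\operatorname{div}\nu$, and
$$H=-\frac1f\operatorname{div}\big(f^{1-1/d}\nu\big)=-f^{-1/d}\Big\{\kappa+\Big(1-\frac1d\Big)\gamma\Big\}.\tag{1}$$
The metric $f^{2/d}|dx|^2$ has volume element $f\,dx$, and in this metric $-f^{-1/d}\nu$ is a unit normal to the contours of $f$. Thus $H$ is their mean curvature, taken as the sum of the principal curvatures.

Let $\omega_d$ be the volume of the unit ball, and define
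$$\alpha_d=\frac{2\omega_{d-1}}{(d+1)\omega_d},\qquad c_d=\alpha_d\,(2/\omega_d)^{1/d}.$$
Here $\alpha_d$ is the average of $|z_1|$ over the unit ball.

To measure regularity, let $\rho(x)$ be the largest $t\ge0$ such that the open ball $B(x,t)$ lies in $\Omega$ and, on that ball,
$$t|\nabla f|\le f,\qquad t\|\nabla^2f\|\le|\nabla f|,\qquad t^2\|\nabla^3f\|\le|\nabla f|.$$
The function $\rho$ is 1-Lipschitz and is positive exactly on $\Omega$. Set $\Lambda=f^{-1/d}/\rho$, so that $|H|=O(\Lambda)$. We use two conditions, the second of which implies the first.

**C.1** $\quad d\ge2$, $\ \mathsf E\Lambda<\infty$, $\ N^{2/(d+2)}\prec K\prec N$.

**C.2** $\quad d\ge3$, $\ \mathsf E\Lambda^2<\infty$, $\ N^{4/(d+4)}\prec K\prec N$.

All Gaussian and multivariate $t$ densities meet the moment requirements (Section 2.4).

### 2.1 Degrees

**Theorem 1.** *Let $X_1,\dots,X_N$ be independent with density $f$.*

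*(a) Under C.1, for every $C^1$ function $\phi$ with compact support in $\Omega$,*
$$\frac1{NK\varepsilon}\sum_i\phi(X_i)\,\tilde d_i\xrightarrow{\ \mathsf P\ }c_d\,\mathsf E(\phi H).$$
*Moreover $\mathsf EH^2\in(0,\infty]$, and $\mathsf P(V_G\ge vNK^2\varepsilon^2)\to1$ for every $v<c_d^2\,\mathsf EH^2$.*

*(b) Under C.2,*
$$\mathsf E\,\frac1N\sum_i\Big(\frac{\tilde d_i}{K\varepsilon}-c_dH(X_i)\Big)^2\to0 .$$
*In particular, $V_G/(NK^2\varepsilon^2)\to c_d^2\,\mathsf EH^2$ in probability.*

Under C.2 the degree distribution, centered and divided by $K\varepsilon$, therefore converges to the law of $c_dH(X_1)$.

### 2.2 Generalized edge-count test

**Theorem 2.** *Suppose that both samples have density $f$ and that C.1 holds. Then the permutation distribution of $(Z_w,Z_{\rm diff})$ converges weakly, in probability, to $N(0,I_2)$. Hence that of $S$ converges to $\chi^2_2$.*

For power, let $\{f_\theta\}$ be a one-parameter family that is differentiable in quadratic mean at $f_0=f$, with score $\psi\ne0$. Under the *local alternative*, the first sample has density $f$ and the second has density $f_{\theta_N}$, where $\theta_N=\delta\sqrt{N/(mn)}$.

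**Theorem 3.** *Under C.2 and the local alternative,*
$$(Z_w,Z_{\rm diff})\xrightarrow{\mathcal D}N\big((0,\mu),I_2\big),\qquad \mu=-\delta\,\frac{\mathsf E(H\psi)}{\sqrt{\mathsf EH^2}}.$$
*Hence $S$ is asymptotically noncentral $\chi_2^2$ with noncentrality $\mu^2$.*

The two-sample score test for the family has noncentrality $\delta^2\mathsf E\psi^2$. Relative to it, $Z_{\rm diff}$ has Pitman efficiency $\{\mathsf E(H\psi)\}^2/(\mathsf EH^2\,\mathsf E\psi^2)$. GET has the same noncentrality as $Z_{\rm diff}$, with one more degree of freedom.

**Corollary 4.** *Let $d\ge3$ and $N^{4/(d+4)}\prec K\prec N$. Against changes of scale in $N(0,I_d)$, the efficiency of $Z_{\rm diff}$ is*
$$e_d=\frac{2\,\Gamma(\frac{d+1}2)^2}{d\,\Gamma(\frac d2)^2}\cdot\frac{(1-2/d)^{(d+2)/2}}{(1-1/d)^{d+3}},$$
*which tends to 1 as $d\to\infty$.*

| $d$ | 3 | 4 | 5 | 10 | 20 |
|---|---|---|---|---|---|
| $e_d$ | 0.620 | 0.827 | 0.903 | 0.981 | 0.996 |

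### 2.3 Original edge-count test

For OET we can also show that positive efficiency requires $K$ to grow as a power of $N$.

**Theorem 5.** *Consider the local alternative.*

*(a) If $f$ is any positive continuous density and $1\le K\prec N^{2/(d+2)}$, then $Z_o\xrightarrow{\mathcal D}N(0,1)$.*

*(b) If C.2 holds and $p_0\ne1/2$, then $Z_o\xrightarrow{\mathcal D}N(\operatorname{sgn}(p_0-1/2)\,\mu,\,1)$.*

### 2.4 Some comments on the conditions

The moment $\mathsf E\Lambda^\ell=\int f^{1-\ell/d}\rho^{-\ell}$ is finite for $0<\ell<d$ in the following cases.

- *Gaussian densities, and finite Gaussian mixtures whose critical points are nondegenerate.* Near a critical point $x_0$ we have $\rho(x)\ge c|x-x_0|$. For large $|x|$ we have $|\nabla f|\ge c|x|f$ and $\|\nabla^jf\|\le C|x|^jf$, so $\rho(x)\ge c/|x|$.
- *Multivariate $t$ densities with any $k>0$ degrees of freedom.* With the center at the origin, $\rho(x)\ge c|x|$. The integrand is then $O(|x|^{-d-k(1-\ell/d)})$ at infinity.

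The moment condition also prevents $H$ from vanishing identically. If $\psi$ is $C^1$, $\mathsf E(|\psi|\Lambda)<\infty$, and $\nabla\psi\cdot\nu$ has constant sign, then
$$\mathsf E(H\psi)=\int_\Omega f^{1-1/d}\,\nabla\psi\cdot\nu .\tag{2}$$
To prove this, let $\zeta(t)=\min\{1,(t-1)^+\}$ and integrate (1) by parts against $\psi\chi_j$, where
$$\chi_j(x)=\zeta(j\rho(x))\{1-\zeta(|x|/j)\}.$$
These Lipschitz cutoffs have compact support in $\Omega$ and increase to 1 there. The functions $\rho|\nabla\chi_j|$ are uniformly bounded and tend to zero on $\Omega$. Dominated and monotone convergence give (2). Taking $\psi=\arctan f$ shows that $\mathsf EH^2>0$ whenever $\mathsf E\Lambda<\infty$.

## 3. Discussions on the new results

### 3.1 A comparison to existing null limits

Since $2/(d+2)\le1/2$, Theorem 2 covers every exponent $\beta\in(1/2,1)$ in every dimension $d\ge2$. Zhu and Chen (2024, Section 3.2) simulated bivariate Gaussian data with $N=2500$, and saw departures from $\chi_2^2$ once $\beta$ exceeded about 0.55. Theorem 2 shows that these are finite-sample effects. Its new ingredient is the lower bound on $V_G$, with which one can also verify the conditions of their Theorem 1.

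### 3.2 Which alternatives benefit from a denser graph?

For $N(0,I_d)$ we have $\gamma=|x|$ and $\kappa=-(d-1)/|x|$. Therefore
$$H(x)=\frac{d-1}{d}\sqrt{2\pi}\;\frac{e^{|x|^2/(2d)}}{|x|}\,\big(d-|x|^2\big).\tag{3}$$
The last factor is minus the optimal score for a change of scale. The factor before it is stationary at $|x|^2=d$, where the data concentrate. This explains the high efficiencies in Corollary 4.

For any Gaussian or $t$ density, the scale score satisfies $\nabla\psi\cdot\nu<0$ on $\Omega$, so (2) gives positive efficiency. For a shift of a centrally symmetric density, $H$ is even and $\psi$ is odd, so the efficiency is zero.

### 3.3 How far are the conditions from being necessary?

At $K\asymp N^{2/(d+2)}$, the curvature term $K\varepsilon$ has the size $\sqrt K$ of binomial noise. We therefore expect Theorems 1(b) and 3 to hold for all $N^{2/(d+2)}\prec K\prec N$, but we have not proved this. The restriction $d\ge3$ in Theorem 1(b) is needed for Gaussian data, since (3) is not square integrable when $d=2$.

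All limits are taken with $d$ fixed. When $d$ is large, $\varepsilon$ tends to zero slowly, and we make no claim about accuracy at moderate sample sizes.

## 4. Proof of Theorem 1

We identify nodes with their positions and call any pair $e$ of nodes an edge, with length $|e|$. Under C.1, almost surely all lengths are distinct and so are all density values. Let $e^+$ and $e^-$ be the endpoints of higher and lower density. Constants depend only on $d$ unless stated otherwise.

### 4.1 Successive trees

As in Janson and Sorkin (2022), we run Kruskal's algorithm for all the trees at once. Examine the edges in order of increasing length, and give $e$ the least index $k(e)\ge1$ such that its endpoints are not yet joined by edges of that index. The edges of index $j$ form $T_j$, which in general is a spanning forest. By construction,
$$k(e)>j\ \Longrightarrow\ \text{the endpoints of $e$ are joined in $T_j$ by edges shorter than }e.\tag{4}$$

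The next bound is stated by Zhu and Chen (2024, Remark 3). We include a proof because the later trees are not Euclidean MSTs.

**Lemma 6.** *Every degree in $G$ is at most $CK$. If $K\prec N$, then $T_1,\dots,T_K$ are spanning trees for large $N$.*

*Proof.* Cover $\mathbb R^d$ by finitely many cones at a node $v$, each with nonempty interior and angular diameter below $\pi/3$. Let $u_1,\dots,u_M$, with $M\ge2$, be the neighbors of $v$ in one cone, ordered by distance from $v$. Then $|u_j-u_i|<|v-u_i|$ for $j<i$.

Call an index $i>M/2$ *heavy* if $u_i$ has at least $M/8$ neighbors among $u_1,\dots,u_{\lfloor M/2\rfloor}$, and *light* otherwise. Any $M$ nodes span fewer than $KM$ edges of $G$, so at most $8K$ indices are heavy.

If $i<i'$ are light, then $u_i$ and $u_{i'}$ have a common non-neighbor $u_j$ with $j\le M/2$. By (4), they are joined in each of $T_1,\dots,T_K$ by edges shorter than $|v-u_{i'}|$. Hence $vu_i$ and $vu_{i'}$ lie in different trees, and at most $K$ indices are light. Thus $M\le18K$.

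If $K\prec N$, the complement of $G$ eventually has minimum degree above $N/2$. It is then connected, which gives the second claim. ∎

Put $s=\lceil\sqrt K\rceil$.

**Lemma 7.** *For each $j\le K$, one can cut $T_j$ into at most $N/s$ subtrees by deleting edges, and root each subtree, so that the following holds. If $k(e)\ge j+s$, then each endpoint of $e$ either is a root or has a parent edge shorter than $e$.*

*Proof.* Insert the edges of $T_j$ in order of length, and call a component *large* if it has more than $s$ nodes. When two components that are not large merge into a large one, make one of its nodes a root. Mark for deletion every edge that joins two large components.

The components in which roots are created are disjoint, so there are at most $N/s$ roots. By induction, each node of a large component is joined to exactly one root by unmarked edges already inserted. Such a node is therefore a root, or its parent edge has already been inserted.

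Now let $v$ be an endpoint of $e$, where $k(e)\ge j+s$. By (4), $v$ has an edge shorter than $e$ in each of $T_j,\dots,T_{j+s-1}$. By (4) again, the $s$ other endpoints of these edges are joined to $v$ in $T_j$ by edges shorter than $e$. So the component of $v$ becomes large before length $|e|$ is reached. ∎

For $e\in G$, let $\sigma(e)$ be its child endpoint, with $\sigma(e)=e^-$ for deleted edges. Let $\mathcal R=\{e\in G:\sigma(e)=e^+\}$ be the set of edges whose child has the higher density.

### 4.2 A comparison graph

Define
$$b(x,t)=N\int_{B(x,t)}1_{\{f(y)>f(x)\}}f(y)\,dy,\qquad w(e)=b(e^-,|e|),\qquad Q=\{e:w(e)\le K\}.$$
A bar denotes truncation at $2K$, so that $\bar b=b\wedge2K$ and $\bar w=w\wedge 2K$. Put
$$\mathcal E=\sum_{e\in G\triangle Q}|\bar w(e)-K|,\qquad g(e)=\bar b(e^+,|e|)-\bar b(e^-,|e|).$$

We shall use a standard maximal inequality. If $A(t)$ counts i.i.d. points in a nested family of subsets of a set whose expected count is $M$, then symmetrization and Doob's inequality give
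$$\mathsf E\sup_t|A(t)-\mathsf EA(t)|^2\le16M.\tag{5}$$

**Lemma 8.** $\ \mathsf E\big\{\mathcal E+\sum_{e\in\mathcal R}g(e)\big\}\le C(NK^{3/2}+K^3)$.

*Proof.* Let $Q'=\{e:w(e)\le2K\}$. We bound $\sum_{e\in Q'}(k(e)\wedge K)$ from both sides. Each tree has fewer than $N$ edges, so
$$\sum_{e\in Q'}(k(e)\wedge K)\ge K|Q'|-NK^2/2.\tag{6}$$

Fix a node $v$, and let $u$ be another observation. On the event $f(u)>f(v)$, the variable $b(v,|u-v|)$ has density $1/N$ on $[0,b(v,\infty)]$. Also, $b(v,\infty)/N$ is uniform on $[0,1]$ when $v$ has density $f$. Hence
$$\mathsf E|Q'|=2K(N-1)(1-K/N),\qquad \mathsf E\sum_{e\in Q}(K-w(e))\le(N-1)K^2/2.\tag{7}$$
Let $A_v(t)$ count the edges $e\in Q'$ with $e^-=v$ and $|e|>t$. Given $v$, its mean is at most $2K-\bar b(v,t)$. By (5), there are $\Delta_v\ge0$ with $\mathsf E\Delta_v\le C\sqrt K$ such that
$$A_v(t)\le2K-\bar b(v,t)+\Delta_v\quad\text{for all }t.$$

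Fix $j\le K$, and group the edges of $Q'$ by their lower endpoint. Lemma 7 gives
$$\#\{e\in Q':k(e)\ge j+s\}\le\frac{2KN}s+\sum_v\Delta_v+\sum_{e\in T_j}\{2K-\bar b(\sigma(e),|e|)\}.$$
The first term accounts for the roots, and the deleted edges contribute only nonnegative terms.

Sum over $j$ and use $k\wedge K\le s+\#\{j\le K:k\ge j+s\}$. Comparison with (6) yields
$$\sum_{e\in G}\bar b(\sigma(e),|e|)\le\frac{NK^2}2+2K^2(N-1)-(K-s)|Q'|+\frac{2K^2N}s+K\sum_v\Delta_v .$$
By (7), the right side has expectation at most $NK^2/2+C(NK^{3/2}+K^3)$. Finally,
$$\mathcal E+\sum_{e\in\mathcal R}g(e)=\sum_{e\in G}\{\bar b(\sigma(e),|e|)-K\}+\sum_{e\in Q}\{K-w(e)\}.$$
The lemma follows from $|G|=K(N-1)$ and (7). ∎

### 4.3 Local expansions

Define $r(x)$ by $N\omega_dr(x)^df(x)=2K$, and put
$$\eta(x)=r(x)/\rho(x)=(2/\omega_d)^{1/d}\varepsilon\Lambda(x).$$
Call $x$ *regular* if $\eta(x)\le\eta_0$, where $\eta_0>0$ is a sufficiently small constant. Let $a=\alpha_d(\gamma+\kappa/2)$.

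**Lemma 9.** *Let $x$ be regular, and evaluate $r,\eta,a,\gamma,\nu$ at $x$. For $y=x+rz$ with $|z|\le3$, and with $z_1=z\cdot\nu$,*
$$b(x,r|z|)=K|z|^d\{1+ra|z|+O(\eta^2)\},\tag{8}$$
$$b(y,r|z|)=b(x,r|z|)\Big\{\frac{f(y)}{f(x)}+O(\eta^2)\Big\},\qquad \frac{f(y)}{f(x)}=1+r\gamma z_1+O(\eta^2).\tag{9}$$
*Moreover, uniformly for $\lambda\in[1/2,3/2]$,*
$$N\int_{B(x,3r)}1_{\{w(xy)\le\lambda K\}}f(y)\,dy=2\lambda K+\lambda^{1+1/d}c_dK\varepsilon H(x)+O(K\eta^2).\tag{10}$$

*Proof.* Write $\rho=\rho(x)$. On $B(x,\rho)$, both $\log f$ and $\log|\nabla f|$ are $1/\rho$-Lipschitz. Split a vector $u$ as $(u_1,u')$ along $\nu$ and $\nu^\perp$. Let $\Pi$ be the restriction of $\nabla^2f(x)/|\nabla f(x)|$ to $\nu^\perp$; its trace is $\kappa$. For $|u|\le t\le\rho/2$, Taylor's theorem gives
$$\frac{f(x+u)}{f(x)}=1+\gamma u_1+O(t^2/\rho^2),$$
$$\frac{f(x+u)-f(x)}{|\nabla f(x)|}=\{1+O(t/\rho)\}\big(u_1+\tfrac12u'^{\top}\Pi u'\big)+O(t^3/\rho^2).$$
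For small $t/\rho$, the set $\{|u|\le t:f(x+u)>f(x)\}$ therefore agrees with $\{|u|\le t:u_1>-\frac12u'^\top\Pi u'\}$ up to volume $O(t^{d+2}/\rho^2)$.

Integrate over the half ball, and then over the signed layer of thickness $O(t^2/\rho)$ between the plane and the paraboloid. This gives
$$\frac{b(x,t)}{Nf(x)}=\frac{\omega_dt^d}2+\gamma\int_{|u|\le t}u_1^+\,du+\frac12\int_{|u'|\le t}u'^\top\Pi u'\,du'+O(t^{d+2}/\rho^2).$$
The first integral equals $\omega_{d-1}t^{d+1}/(d+1)$, and the second is $\kappa$ times this. Thus
$$b(x,t)=\tfrac12N\omega_dt^df(x)\{1+ta(x)+O(t^2/\rho^2)\},$$
which is (8). The same formula applies at $y$, where $\rho(y)\ge\rho/2$. Since $|a|\le C/\rho$ and $|\nabla a|\le C/\rho^2$ on $B(x,\rho)$, we obtain (9).

Write $\vartheta=z/|z|$ and $\vartheta_1^-=\max(-\vartheta_1,0)$. Because $w$ is evaluated at the endpoint of lower density, (8) and (9) give
$$w(xy)=K|z|^d\{1+r|z|(a-\gamma\vartheta_1^-)+O(\eta^2)\}.$$
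The region $w(xy)\le\lambda K$ thus lies between the two regions
$$|z|^d\le\lambda\{1-\lambda^{1/d}r(a-\gamma\vartheta_1^-)\pm C\eta^2\}.$$
The term $r\gamma z_1$ in $f(y)/f(x)$ integrates to zero over the ball $|z|^d\le\lambda$. Our region differs from this ball by volume $O(\eta)$, so that term contributes $O(K\eta^2)$ to (10).

The average of $\vartheta_1^-$ over the sphere is $\alpha_d(d+1)/(2d)$. The left side of (10) is therefore
$$2\lambda K-\lambda^{1+1/d}Kr\Big\{2a-\alpha_d\gamma\,\frac{d+1}d\Big\}+O(K\eta^2).$$
The expression in braces equals $\alpha_d\{\kappa+(1-1/d)\gamma\}$, and (1) gives (10). ∎

We take $\eta_0$ small enough that every regular $x$ satisfies
$$b(x,2r(x))>2K,\qquad r(y)\ge\tfrac23r(x)\ \text{ whenever }|y-x|\le2r(x).\tag{11}$$

### 4.4 Error bounds and part (b)

Assume C.$\ell$, where $\ell$ is 1 or 2. The bound in Lemma 8 is then $o(NK^2\varepsilon^\ell)$, because $K^{-1/2}\prec\varepsilon^\ell$ and $K/N=\varepsilon^d$. By dominated convergence,
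$$\mathsf E\big(\eta^\ell1_{\{\eta>\eta_0\}}\big)+\mathsf E\big(\eta^41_{\{\eta\le\eta_0\}}\big)=o(\varepsilon^\ell).\tag{12}$$
In particular, the expected number of irregular nodes is $o(N\varepsilon^\ell)$.

*Step 1: negative values of $g$.* By Lemma 6, the edges of $G$ whose upper endpoint is irregular contribute $o(NK^2\varepsilon^\ell)$ to $\mathsf E\sum|g(e)|$.

Suppose instead that $x=e^+$ is regular, $y=e^-=x+rz$, and $g(e)<0$. Then $b(x,|e|)<2K$, so $|z|<2$ by (11). Also $b(y,|e|)>b(x,|e|)$, although $f(y)<f(x)$. By (9),
$$|g(e)|\le CK\eta^2,\qquad |z_1|\le C\eta/(\rho\gamma).$$
Given $x$, the expected number of such $y$ is at most $CK\min\{1,\eta/(\rho\gamma)\}$. The expected contribution of these edges is therefore at most
$$CNK^2\,\mathsf E\big[\eta^\ell\min\{1,\eta/(\rho\gamma)\}\big]=o(NK^2\varepsilon^\ell),$$
again by dominated convergence. Lemma 8 now gives
$$\mathsf E\,\mathcal E+\mathsf E\sum_{e\in\mathcal R}|g(e)|=o(NK^2\varepsilon^\ell).\tag{13}$$

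*Step 2: long edges.* Call an edge *short at* its endpoint $v$ if its length is at most $3r(v)$. Let $\mathcal L$ consist of the edges of $G\cup Q$ for which $w(e)>2K$ or $e^-$ is irregular. By (11), every other edge of $G\cup Q$ is short at both endpoints.

An edge of $G$ with $w(e)>2K$ contributes $K$ to $\mathcal E$. Given its position, a node is the lower endpoint of $O(K)$ edges of $G\cup Q$ in expectation. Hence
$$\mathsf E|\mathcal L|=o(NK\varepsilon^\ell).\tag{14}$$

*Step 3: short edges.* For a regular node $v$, let $n_v(\lambda)$ count the edges that are short at $v$ and have $w(e)\le\lambda K$. Put
$$\Gamma_v=\sup_{1/2\le\lambda\le3/2}\big|n_v(\lambda)-2\lambda K-\lambda^{1+1/d}c_dK\varepsilon H(v)\big|.$$
By (5) and (10),
$$\mathsf E(\Gamma_v^2\mid v)\le C\{K+K^2\eta(v)^4\}.\tag{15}$$

Let $D_v$ count the edges of $G\triangle Q$ that are short at $v$, and let $\mathcal E_v$ be their contribution to $\mathcal E$. For $0<t\le K/2$, at most $Ct+2\Gamma_v$ edges short at $v$ have $|w(e)-K|<t$. Thus
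$$D_v\le Ct+2\Gamma_v+\mathcal E_v/t.$$
If $\mathcal E_v\le K^2/4$, optimize over $t$. Otherwise use $D_v\le|G_v|+n_v(1)\le CK+\Gamma_v$. In both cases $D_v\le C(\sqrt{\mathcal E_v}+\Gamma_v)$. Since $\sum_v\mathcal E_v\le2\mathcal E$, it follows from (12), (13) and (15) that
$$\mathsf E\sum_{v\text{ regular}}(D_v^2+\Gamma_v^2)=o(NK^2\varepsilon^\ell).\tag{16}$$

*Proof of part (b).* Take $\ell=2$. For a regular node $v$,
$$\big||G_v|-2K-c_dK\varepsilon H(v)\big|\le D_v+\Gamma_v+\#\{e\in G\cap\mathcal L:v\in e\}.$$
By Lemma 6, the squares of the last term sum to at most $CK|\mathcal L|$. For an irregular node, the left side is at most $CK\eta(v)$. Square, sum over $v$, and apply (12), (14) and (16). Since $\tilde d_v=|G_v|-2K+2K/N$, part (b) follows. ∎

### 4.5 Part (a)

Take $\ell=1$, and let constants depend on $f$ and $\phi$. For large $N$, every point in the support of $\phi$ is regular, with $r\asymp\eta\asymp\varepsilon$ and $\gamma\asymp1$. Put $\partial\phi(e)=\phi(e^+)-\phi(e^-)$.

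In each tree, every node other than a root has exactly one parent edge. Hence $\sum_{e\in G}\phi(\sigma(e))=K\sum_v\phi(v)+O(NK/s)$, and
$$\sum_v\phi(v)(|G_v|-2K)=\sum_{e\in G}\partial\phi(e)-2\sum_{e\in\mathcal R}\partial\phi(e)+O(N\sqrt K).\tag{17}$$
The last term is $o(NK\varepsilon)$. The rest of the right side differs from $\sum_{e\in Q}\partial\phi(e)$ by at most three times the sum of $|\partial\phi(e)|$ over $(G\triangle Q)\cup(\mathcal R\cap Q)$. We show that this sum has expectation $o(NK\varepsilon)$.

The edges in $\mathcal L$ are covered by (14). Every other contributing edge is short at an endpoint $x$ in the support of $\phi$, and so has $|\partial\phi(e)|=O(\varepsilon)$. It suffices to show that there are $o(NK)$ such edges in expectation. For $G\triangle Q$, this follows from (16).

For an edge in $\mathcal R\cap Q$, write its other endpoint as $x+rz$, and fix $t>0$. The expected number of these edges with $|z_1|<t$ is at most $CtNK$. Suppose that $|z_1|\ge t$. Since $w(e)\le K$, (9) shows that the truncation in $g(e)$ is inactive. Then (8) and (9) give $|g(e)|\ge c(t)K\varepsilon$ for large $N$, with $c(t)>0$. By (13), the expected number of these edges is $o(NK)$. Now let $t\downarrow0$.

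It remains to evaluate the sum over $Q$. Let $J_v$ count the edges of $Q$ with lower endpoint $v$. Given a regular $v$, it is binomial with parameters $N-1$ and $K/N$. By (14) and (15),
$$\sum_{e\in Q}\partial\phi(e)=\sum_v\phi(v)\{n_v(1)-2J_v\}+O(|\mathcal L|)=c_dK\varepsilon\sum_v\phi(v)H(v)+o_{\mathsf P}(NK\varepsilon).$$
Together with (17) and the law of large numbers, this proves the stated limit.

Finally, $V_G\ge\{\sum_i\phi(X_i)\tilde d_i\}^2/\sum_i\phi(X_i)^2$. The supremum of $\{\mathsf E(\phi H)\}^2/\mathsf E\phi^2$ over the admissible $\phi$ is $\mathsf EH^2$, which is positive by Section 2.4. ∎

## 5. Proofs of the results on the tests

Let $\xi_i$ be the indicator that node $i$ is assigned to the first sample, minus $p$. Put
$$U=\sum_{\{i,j\}\in G}\xi_i\xi_j,\qquad L=\sum_i\tilde d_i\xi_i.$$
Up to terms that do not depend on the labels,
$$R_1-R_2=L,\qquad R_w=U+\frac{q-p}{N-2}L,\qquad R_1+R_2=2R_w+\frac{(p-q)N}{N-2}L.$$
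For $K\prec N$, Lemma 6 and the permutation moments in Zhu and Chen (2024, Section 4) give
$$\mathsf EU=-pqK,\qquad \operatorname{Var}L=\frac{N}{N-1}\,pqV_G,\qquad \operatorname{Var}R_w\sim p^2q^2NK.$$
Here $V_G>0$ when $2K<N$, because the mean degree is then not an integer. It follows that $Z_w=\{1+o(1)\}U/(pq\sqrt{|G|})+o(1)$, and that
$$Z_o=\beta_1Z_w+\beta_2Z_{\rm diff},\qquad\beta_1^2+\beta_2^2=1,\qquad\frac{\beta_2}{\beta_1}=\{1+o(1)\}\frac{p-q}{2\sqrt{pq}}\sqrt{\frac{V_G}{NK}},\tag{18}$$
with $\beta_1>0$.

**Lemma 10.** *Fix a sequence of pooled samples, and let $K\prec N$. Let the coefficients $\beta,u_1,\dots,u_N$, which depend on $N$, satisfy $\sum u_i=0$, $\max|u_i|\to0$ and $\beta^2+\sum u_i^2\to\tau^2$. Under the permutation distribution,*
$$\beta Z_w+(pq)^{-1/2}\sum_iu_i\xi_i\xrightarrow{\mathcal D}N(0,\tau^2).$$

*Proof.* We may assume $\tau>0$ and replace $Z_w$ by $U/(pq\sqrt{|G|})$. Let $A$ be the adjacency matrix of $G$.

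Suppose first that the labels are independent. The statistic is then a multilinear polynomial of degree two in independent standardized variables with bounded third moments. The squared coefficients involving variable $i$ sum to $\beta^2|G_i|/|G|+u_i^2$, which tends to zero uniformly in $i$. Under these conditions, replacing the variables by independent standard Gaussians changes the distribution function by $o(1)$ (Mossel, O'Donnell and Oleszkiewicz, 2010, Theorem 2.1).

After diagonalizing $A$, the Gaussian polynomial becomes $\sum_k\{\lambda_k(W_k^2-1)+u_k'W_k\}$, with independent standard Gaussians $W_k$ and
$$2\sum\lambda_k^2=\beta^2,\qquad\sum u_k'^2=\sum u_i^2,\qquad\max|\lambda_k|=O(K/\sqrt{|G|})\to0.$$
Its characteristic function tends to $e^{-\tau^2t^2/2}$.

To pass to permutation labels $\xi$, draw an independent $M\sim\mathrm{Bin}(N,p)$. Switch a uniformly chosen set $F$ of $|M-m|$ labels in the appropriate sample, so that the first sample has size $M$. The new labels are independent, and $|F|=O_{\mathsf P}(\sqrt N)$.

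Given $M$, the set $F$ is a uniform subset of the nodes. Hence $\sum_{i\in F}u_i=o_{\mathsf P}(1)$, and $F$ spans $O_{\mathsf P}(K)$ edges. The remaining change in $U$ is $\pm\sum_{i\in F}(A\xi)_i$. Given $\xi$ and $M$, this sum has mean
$$\frac{|F|}m(2U+pL)\quad\text{or}\quad\frac{|F|}n(qL-2U),$$
and variance $O(|F|\,|A\xi|^2/N)$. Now $U=O_{\mathsf P}(\sqrt{NK})$, $L=O_{\mathsf P}(K\sqrt N)$ and $\mathsf E|A\xi|^2=O(NK)$. The total change in $U$ is therefore $O_{\mathsf P}(K+N^{1/4}K^{1/2})=o_{\mathsf P}(\sqrt{NK})$. ∎

By passing to subsequences, we may apply the lemma when its hypotheses hold in probability.

*Proof of Theorem 2.* Lemma 6 and Theorem 1(a) give $\max_i\tilde d_i^{\,2}/V_G=O_{\mathsf P}(1/(N\varepsilon^2))$. This tends to zero, since $N\varepsilon^2\ge K$. Apply Lemma 10 with $u_i$ proportional to $\tilde d_i/\sqrt{V_G}$, and use the Cramér–Wold device. ∎

*Proof of Theorem 3.* Under the null hypothesis, differentiability in quadratic mean expresses the log likelihood ratio as
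$$\theta_Nq\sum_i\psi(X_i)-\theta_N\sum_i\xi_i\psi(X_i)-\tfrac12n\theta_N^2\,\mathsf E\psi^2+o_{\mathsf P}(1)\tag{19}$$
(van der Vaart, 1998, Theorem 7.2). The first term is asymptotically normal and depends only on the unordered pooled sample. Given that sample, the labels are uniformly permuted.

The second term has the form in Lemma 10, with $u_i=-\delta\{\psi(X_i)-\bar\psi\}/\sqrt N$, where $\bar\psi$ is the pooled mean. These coefficients tend to zero uniformly, in probability, because $\mathsf E\psi^2<\infty$. By Theorem 1(b),
$$\sum_i\frac{u_i\tilde d_i}{\sqrt{V_G}}\xrightarrow{\ \mathsf P\ }\mu .$$
Lemma 10 shows that $Z_w$, $Z_{\rm diff}$ and the second term are conditionally asymptotically normal, with a nonrandom covariance matrix. Hence $(Z_w,Z_{\rm diff})$ and (19) are jointly asymptotically normal, with cross-covariance $(0,\mu)$. Le Cam's third lemma completes the proof. ∎

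*Proof of Corollary 4.* Let $R=|X_1|^2\sim\chi^2_d$. Then $\psi=R-d$ and $\mathsf E\psi^2=2d$. By (3), $H$ is proportional to $H_0=e^{R/(2d)}(R-d)R^{-1/2}$. The identity $\mathsf E(R^ke^{tR})=(1-2t)^{-d/2-k}\,\mathsf ER^k$ gives
$$\mathsf EH_0^2=2(1-2/d)^{-(d+2)/2},\qquad\mathsf E(H_0\psi)=2(1-1/d)^{-(d+3)/2}\,\mathsf E\sqrt R.$$
Substituting $\mathsf E\sqrt R=\sqrt2\,\Gamma(\frac{d+1}2)/\Gamma(\frac d2)$ gives $e_d$. ∎

*Proof of Theorem 5.* In (b), Theorem 1 shows that $V_G/(NK)\to\infty$ in probability under the null hypothesis. By (18), $Z_o=\operatorname{sgn}(p_0-1/2)Z_{\rm diff}+o_{\mathsf P}(1)$. Contiguity carries this over to the alternative, and Theorem 3 applies.

In (a), work under the null hypothesis and put $u_i=\beta_2\tilde d_i/\sqrt{V_G}$. By (18), $|\beta_2|/\sqrt{V_G}=O((NK)^{-1/2})$. Hence $\sum u_i^2\le1$ and $\max|u_i|\to0$. By Lemma 10 and the argument for Theorem 3, it suffices to prove that
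$$N^{-1/2}\sum_iu_i\psi(X_i)\xrightarrow{\ \mathsf P\ }0.\tag{20}$$
By the Cauchy–Schwarz inequality and approximation in $L^2(f)$, we may replace $\psi$ by a Lipschitz function $\phi$ with compact support.

Let $vv'\in G$. By (4), any node closer than $|v-v'|$ to both $v$ and $v'$ is adjacent to one of them, so there are at most $CK$ such nodes. Thus, if $v$ has an edge longer than $t$, one of the cones from Lemma 6 contains at most $CK$ nodes within distance $t$ of $v$.

For $v$ in the support of $\phi$ and $C'\varepsilon\le t\le1$, a binomial tail bound shows that this event has probability $O(e^{-cNt^d})$. The longest edge at $v$, truncated at 1, therefore has expected length $O(\varepsilon)$. Rooting each tree at a single node gives
$$\Big|\sum_i\tilde d_i\phi(X_i)\Big|\le\sum_{vv'\in G}|\phi(v)-\phi(v')|+O(K)=O_{\mathsf P}(NK\varepsilon).$$
The expression in (20), with $\phi$ in place of $\psi$, is thus $O_{\mathsf P}(\sqrt K\varepsilon)$. This tends to zero when $K\prec N^{2/(d+2)}$. ∎
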